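# Second-order decorrelated score subsampling for sparse generalized linear models with massive data

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step subsampling estimates a few coefficients of a generalized linear model with $p$ covariates from a uniform pilot of size $r_1$, one scan of the $n$ observations, and a subsample of size $r_2$. Optimal subsampling probabilities give an error of order $r_2^{-1/2}$. Existing one-step corrections leave a term of order $s\log p/r_1$, where $s$ is the sparsity level. We construct an estimator whose error is the product of these two terms plus the full data error $n^{-1/2}$. The main conditions are sub-Gaussian covariates, a smooth cumulant function, a nearly sparse coefficient vector, an approximately sparse projection matrix, $s\log p=o(r_1\wedge\sqrt{r_2})$ and $r_1+r_2=o(n)$. We give confidence intervals and show that, for bounded $s$, subsamples of size $n^{1/3}$ times a logarithmic factor achieve full data efficiency. A second version has error $o_P(r_2^{-1/2})$ with no sparsity of the projection matrix. For $r_1\le r_2=o(p)$, the product rate is minimax up to a factor $\log p$ among one-scan procedures with the same pilot size and memory. This lower bound is for possibly misspecified logistic regression over the approximately sparse class, with the worst storage order.

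**Keywords** decorrelated score, high-dimensional inference, massive data, minimax lower bound, subsampling

**MSC(2020)** 62R07, 62J12, 62C20

## 1 Introduction

Many datasets can be read once at acceptable cost but are too large for the repeated passes of an iterative fitting algorithm. Subsampling confines the iterative work to a small part of such data. Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)$, where $x=(z^{\mathrm T},u^{\mathrm T})^{\mathrm T}\in\mathbb R^p$ and the dimension $d$ of $z$ is fixed. We fit a generalized linear model (GLM) with loss

$$\psi(\beta^{\mathrm T}x)-y\beta^{\mathrm T}x,\qquad \beta=(\theta^{\mathrm T},\gamma^{\mathrm T})^{\mathrm T}.$$

The population minimizer is $\beta_0$, and the full data maximum likelihood estimator (MLE) is $\beta_{\mathrm F}$. The parameter of interest is the coefficient $\theta$ of $z$. The nuisance parameter $\gamma$ may have many more entries than the subsample has rows.

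Wang et al. [21] and Ai et al. [1] derived A- and L-optimal subsampling probabilities in fixed dimension. Gao et al. [6] extended them to high-dimensional nuisance parameters using the decorrelated score of Ning and Liu [14]. Their procedure fits a pilot of size $r_1$, scans the data to calculate probabilities, and draws $r_2$ rows. Suppose that $\beta_0$ and the matrix projecting $z$ on $u$ are both $s$-sparse. Their Theorems 4.5 and 4.6 then give a normal limit for the error about $\theta_{\mathrm F}$ at rate $r_2^{-1/2}$, provided that $\sqrt{r_2}\,s\log p/r_1\to0$. Later work treats partially linear models [16] and reduces the variance by stratification [20] or pooling [23].

The scan can also be used to evaluate a full data score. In this way Su and Wang [17] obtained the rate $n^{-1/2}+r^{-1}$ from $r$ rows in fixed dimension. The closest high-dimensional result, and the best we know for this setting, is due to Fu and Jiang [5]. With both sparsity levels equal to $s$, their Theorem 3.1 gives the error

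$$O_P\Big(n^{-1/2}+r_2^{-1}+\frac{s\log p}{r_1}+\frac{s^2\log p}{r_1\sqrt{r_2}}\Big).\tag{1.1}$$

The third term does not decrease with $r_2$, and their efficiency theorem requires $r_1\gg\sqrt n\,s\log p$. Multi-round methods [11, 18] gain accuracy by revisiting all the data. Online debiasing [7] uses one pass, but relies on the observations arriving in random order. Two-step subsampling needs neither, and so applies to files sorted by outcome or by a covariate.

We make two contributions.

(1) We construct an estimator with error

$$O_P\Big(n^{-1/2}+\frac{s\log p}{r_1\sqrt{r_2}}\Big).\tag{1.2}$$

Its scan takes $O(npd)$ operations, as in [5, 6]. Besides the regularity and approximate sparsity conditions of Section 3, we need $s\log p=o(r_1\wedge\sqrt{r_2})$ and $r_1+r_2=o(n)$. Thus the factor $\sqrt{r_2}$ disappears from the pilot condition of [6]. For $r_1=r_2=r$, these conditions and $r\gg n^{1/3}(s\log p)^{2/3}$ give full data efficiency. If the projection matrix is dense, a second version has error $O_P(n^{-1/2}+\sqrt{s\log p/(r_1r_2)})$, which is still $o_P(r_2^{-1/2})$.

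(2) We show that (1.2) is optimal up to the factor $\log p$ when $r_1\le r_2=o(p)$. The competitors are all procedures that take a uniform pilot and then scan the data once, retaining $r_2$ rows and $r_2p$ further bits. The bound concerns possibly misspecified logistic regression, approximate sparsity and the worst storage order. In that setting, $r\gtrsim n^{1/3}s^{2/3}$ is necessary for the rate $n^{-1/2}$.

Section 2 constructs the estimator, and Section 3 gives its asymptotic properties. Section 4 states the lower bound, and Section 5 concludes. All proofs are in Appendix A.

## 2 Methodology

Write $\mathcal F_n$ for the full data and $P$ for the law of one row. The storage order may be random and may depend on $\mathcal F_n$, but it is independent of the random numbers used by the procedure. The average of $f$ over a set $\mathcal I$ of rows is $\mathbb P_{\mathcal I}f$. Its expectation over a new row, with fitted quantities held fixed, is $Pf$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $e_k$ for the $k$-th coordinate vector. Put

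$$g(\beta)=\{\dot\psi(\beta^{\mathrm T}x)-y\}x,\qquad H(\beta)=P\{\ddot\psi(\beta^{\mathrm T}x)xx^{\mathrm T}\},\qquad \varepsilon=y-\dot\psi(\beta_0^{\mathrm T}x).$$

### 2.1 Review of the decorrelated score

Partition $H(\beta_0)$ according to $(z,u)$, and set $W_0=H_{zu}H_{uu}^{-1}$ and $J_0=H_{zz}-W_0H_{uz}$. Let $w_k=H(\beta_0)^{-1}e_k$ for $k\le d$. Block inversion gives

$$(w_1^{\mathrm T}x,\dots,w_d^{\mathrm T}x)^{\mathrm T}=J_0^{-1}(z-W_0u).\tag{2.1}$$

Hence $w_k^{\mathrm T}g(\beta)$ is a normalized decorrelated score. Under the regularity conditions of Section 3, Taylor expansion gives

$$e_k^{\mathrm T}\beta-w^{\mathrm T}Pg(\beta)-\theta_{0k}=\{e_k-H(\beta)w\}^{\mathrm T}(\beta-\beta_0)+O(\|w\|\|\beta-\beta_0\|^2).\tag{2.2}$$

At pilot estimates $(\hat\beta,\hat w_k)$, the right side has order $s\log p/r_1$. This bias remains whether the score is averaged over a subsample or over all the rows.

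### 2.2 Second-order subsampling decorrelated score function

We want to evaluate the score at improved estimates $(\tilde\beta,\tilde w_k)$, which become available only after the scan. Write $\Delta=\tilde\beta-\hat\beta$ and split the score as $\tilde w_k^{\mathrm T}g(\tilde\beta)=\varphi_k+f_k$, where

$$\begin{aligned}\varphi_k&=\tilde w_k^{\mathrm T}g(\hat\beta)+\ddot\psi(\hat\beta^{\mathrm T}x)(\hat w_k^{\mathrm T}x)\Delta^{\mathrm T}x,\\ f_k&=\{\dot\psi(\tilde\beta^{\mathrm T}x)-\dot\psi(\hat\beta^{\mathrm T}x)\}\tilde w_k^{\mathrm T}x-\ddot\psi(\hat\beta^{\mathrm T}x)(\hat w_k^{\mathrm T}x)\Delta^{\mathrm T}x.\end{aligned}\tag{2.3}$$

The function $\varphi_k$ is linear in $(\tilde w_k,\Delta)$. Its average can therefore be recovered from one gradient and one Hessian–vector product accumulated during the scan. The function $f_k$ is of second order in the changes from the pilot, and only this part is left to the subsample. This is a difference estimator in the sense of survey sampling. Taylor expansions serve as control variates in a similar way in [15].

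### 2.3 Two-step algorithm

For a sparsity level $s\ge1$, define

$$\delta=\sqrt{\frac{s\log p}{r_1}},\qquad \kappa=\frac{s\log p}{\sqrt{r_2}},\qquad m=\frac{r_2}{4},\qquad n_1=\lceil\kappa n\rceil\vee r_1,$$

where $r_1/2$ and $m$ are taken to be integers. Cut a uniformly random permutation of the row positions into the following groups:

- pilot groups $\mathcal A_1,\mathcal A_2$, each of size $r_1/2$;
- subsample groups $\mathcal B_1,\dots,\mathcal B_4$, each of size $m$;
- a group $\mathcal D_1$ of size $n_1$, and a group $\mathcal D_2$ of the remaining $n_2$ rows.

Whatever the storage order, these groups are independent i.i.d. samples from $P$.

There is a *sparse version* of the algorithm, with $\rho=\delta$, and a *dense version*, with $\rho=1$. For constants $K_1$ and $K_2$, put

$$\lambda_1=K_1\sqrt{\frac{\log p}{r_1}},\qquad\lambda_2=K_2\sqrt{\log p}\Big(\frac{\delta}{\sqrt m}+\frac1{\sqrt{n_1}}\Big),\qquad \mu=\sqrt{\log p}\Big(\frac{\rho}{\sqrt m}+\frac1{\sqrt{n_1}}\Big).$$

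We need a routine that approximately solves $H(\tilde\beta)v+\xi=0$ for a given vector $\xi$. Let $\tau=\rho^{-1}\sqrt{\log p/m}$ and $\eta=\rho^2/(m\mu)$. Denote the covariates in $\mathcal B_3$, in the permuted order, by $x_1,\dots,x_m$. Starting from $v_1=S_0=0$, compute for $t=1,\dots,m$

$$b_{tj}=\frac{\sinh(\tau S_{t-1,j})}{\sum_{l=1}^p\cosh(\tau S_{t-1,l})},\qquad v_{t+1}=v_t-\eta b_t,\qquad S_t=S_{t-1}+\xi+\ddot\psi(\tilde\beta^{\mathrm T}x_t)x_tx_t^{\mathrm T}v_t.\tag{2.4}$$

The output is $\bar v(\xi)=m^{-1}\sum_{t=1}^mv_t$, at a cost of $O(mp)$ operations.

**Algorithm 1** Second-order decorrelated score subsampling

**Step 1** (Pilot). Compute

$$\hat\beta=\arg\min_\beta\ \mathbb P_{\mathcal A_1}\{\psi(\beta^{\mathrm T}x)-y\beta^{\mathrm T}x\}+\lambda_1\|\beta\|_1.$$

In the dense version, set $\hat w_k=0$. In the sparse version, set

$$\hat w_k=\arg\min_w\ \tfrac12\mathbb P_{\mathcal A_2}\{\ddot\psi(\hat\beta^{\mathrm T}x)(w^{\mathrm T}x)^2\}-e_k^{\mathrm T}w+\lambda_1\|w\|_1.$$

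**Step 2** (Scan and estimation). Read the data once, retain $\mathcal B_1,\dots,\mathcal B_4$, and accumulate

$$G_j=\mathbb P_{\mathcal D_j}g(\hat\beta),\qquad h_{jk}=\mathbb P_{\mathcal D_j}\{\ddot\psi(\hat\beta^{\mathrm T}x)(\hat w_k^{\mathrm T}x)x\},\qquad j=1,2,\quad k\le d.$$

Then compute, in turn,

$$\tilde\beta=\arg\min_\beta\ \mathbb P_{\mathcal B_1}\{\psi(\beta^{\mathrm T}x)-\dot\psi(\hat\beta^{\mathrm T}x)\beta^{\mathrm T}x\}+G_1^{\mathrm T}\beta+\lambda_2\|\beta\|_1,\tag{2.5}$$

$$\xi_k=h_{1k}-e_k+\mathbb P_{\mathcal B_2}[\{\ddot\psi(\tilde\beta^{\mathrm T}x)-\ddot\psi(\hat\beta^{\mathrm T}x)\}(\hat w_k^{\mathrm T}x)x],\qquad \tilde w_k=\hat w_k+\bar v(\xi_k),\tag{2.6}$$

$$\breve\theta_k=e_k^{\mathrm T}\tilde\beta-\tilde w_k^{\mathrm T}G_2-\Delta^{\mathrm T}h_{2k}-\mathbb P_{\mathcal B_4}f_k.\tag{2.7}$$

Any minimizer may be used, and zero is used if none exists.

**Remark 2.1.** Problem (2.5) is the gradient-corrected Lasso of [11, 22]. Controlling $\|H(\tilde\beta)\tilde w_k-e_k\|_\infty$ without a sparse inverse follows the aim of [10]. Recursion (2.4) achieves this by exponential weights in a repeated game [4], with a correction step like that used in multicalibration [8].

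## 3 Asymptotic properties

All limits are taken as $n,p\to\infty$. The law $P$ may change with $n$, while $\psi$, $d$ and a constant $K$ stay fixed. The results are therefore uniform over the laws satisfying the assumptions. We take $K_1$ sufficiently large, and then $K_2$ sufficiently large.

For a random variable $X$, let $\|X\|_{[a]}=\sup_{j\ge1}j^{-a}(\mathrm E|X|^j)^{1/j}$. The cases $a=1/2$ and $a=1$ are the sub-Gaussian and sub-exponential norms. Let $\sigma_s(v)$ be the Euclidean distance from $v$ to the set of vectors with at most $s$ nonzero entries.

**Assumption 3.1.** *The function $\psi$ belongs to $C^3(\mathbb R)$, with $0<\ddot\psi\le K$ and $|\dddot\psi|\le K$.*

**Assumption 3.2.** *We have $Pg(\beta_0)=0$ and $\|\beta_0\|\le K$. For every unit vector $v$,*

$$\|v^{\mathrm T}x\|_{[1/2]}\vee\|\varepsilon v^{\mathrm T}x\|_{[1]}\le K,\qquad P(v^{\mathrm T}x)^2\wedge P(\varepsilon v^{\mathrm T}x)^2\ge1/K.$$

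**Assumption 3.3.** *The sample sizes satisfy $\delta\to0$, $\kappa\to0$ and $r_1+r_2=o(n)$.*

**Assumption 3.4.** *The coefficient vector satisfies $\sigma_s(\beta_0)=o(\delta/\sqrt{r_2})$.*

**Assumption 3.5.** *The directions satisfy $\sigma_s(w_k)\le K\delta$ for $k\le d$.*

The model need not be correctly specified. Assumption 3.1 covers linear and logistic regression. For Poisson regression with bounded $\|x\|$, one can modify $\psi$ outside an interval containing the range of $\beta_0^{\mathrm T}x$, which leaves $\beta_0$, $H(\beta_0)$ and $\varepsilon$ unchanged. Our tail condition on $x$ follows from the bound on $\|x\|$ in [6], but differs from the coordinatewise bound in [5].

Assumptions 3.4 and 3.5 are approximate sparsity conditions, as in [3]. Suppose, as in [6], that $\beta_0$ has $s_l$ nonzero entries and $W_0$ has $s_h$ nonzero columns. By (2.1), both assumptions then hold with zero approximation error for $s=s_l\vee(s_h+d)$.

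Define

$$a_n=\frac{\delta\rho}{\sqrt{r_2}}=\begin{cases}s\log p/(r_1\sqrt{r_2})&\text{for the sparse version},\\ \sqrt{s\log p/(r_1r_2)}&\text{for the dense version}.\end{cases}$$

**Theorem 3.6.** *Suppose that Assumptions 3.1–3.4 hold. For the sparse version, suppose also that Assumption 3.5 holds. Then, for every storage order,*

$$\breve\theta-\theta_0=O_P(n^{-1/2}+a_n).$$

For inference, let $\varphi=(\varphi_1,\dots,\varphi_d)^{\mathrm T}$ and $f=(f_1,\dots,f_d)^{\mathrm T}$. Set

$$\breve V=n_2^{-1}\widehat{\operatorname{cov}}(\varphi)+m^{-1}\widehat{\operatorname{cov}}(f),$$

where both empirical covariance matrices are computed on $\mathcal B_4$.

**Theorem 3.7.** *Under the assumptions of Theorem 3.6, the following statements hold.*

(i) *Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile. The interval $\breve\theta_k\pm z_{\alpha/2}(\breve V_{kk}+a_n^2)^{1/2}$ covers $\theta_{0k}$ with probability at least $1-\alpha-o(1)$, and has length $O_P(n^{-1/2}+a_n)$.*

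(ii) *If $a_n=O(n^{-1/2})$, then $\breve V^{-1/2}(\breve\theta-\theta_0)\to N(0,I)$ in distribution.*

(iii) *For the sparse version, if $\sqrt n\,s\log p=o(r_1\sqrt{r_2})$, then*

$$\breve\theta-\theta_0=\frac1n\sum_{i=1}^n\varepsilon_iJ_0^{-1}(z_i-W_0u_i)+o_P(n^{-1/2}).\tag{3.1}$$

In a correctly specified GLM with unit dispersion, the leading term of (3.1) has the efficient covariance matrix $J_0^{-1}/n$. We next compare $\breve\theta$ with the full data MLE, which is the centering used in [6].

**Corollary 3.8.** *Under the assumptions of Theorem 3.6 and $p=o(\sqrt n)$, we have $\breve\theta-\theta_{\mathrm F}=O_P(n^{-1/2}+a_n)$. In particular, for every $t>0$,*

$$\Pr(\sqrt{r_2}\,\|\breve\theta-\theta_{\mathrm F}\|>t\mid\mathcal F_n)\to0\quad\text{in probability}.$$

*In the setting of Theorem 3.7(iii), we also have $\breve\theta-\theta_{\mathrm F}=o_P(n^{-1/2})$.*

**Remark 3.9.** On the scale at which the A-optimal estimator of [6] has its normal limit, the error of either version of $\breve\theta$ vanishes. For a comparison of orders, take $r_1=r_2=r$ and bounded $s$, and ignore logarithms. The error beyond $n^{-1/2}$ is then $r^{-1/2}$ in [6], $r^{-1}$ in [5], and $r^{-3/2}$ for the sparse version.

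## 4 Optimality among two-step procedures

Algorithm 1 samples uniformly, so one may ask whether better probabilities, dependent sampling or other summaries could improve its rate. We consider a class that allows all three.

**Definition 4.1.** An $(r_1,r_2)$-*procedure* first obtains and keeps the rows at $r_1$ uniformly chosen positions. It then reads the data once in storage order. Between consecutive rows it may retain $r_2p$ bits and at most $r_2$ of the rows already read, with their positions. These may be chosen and replaced in any way. Computation and independent random numbers are unrestricted.

When running sums are kept to finite precision, this class contains Algorithm 2 of [6], implemented by weighted reservoir sampling. It also contains one-step estimators started from the pilot.

It contains Algorithm 1 when $\log n=o(r_2)$. Indeed, round each summand of $G_j$ and $h_{jk}$ to a grid of mesh $(np)^{-1}$. With probability tending to one, the sums occupy $O(p\log(np))$ bits. The averages change by at most $1/n$ in Euclidean norm, which affects none of the bounds in Appendix A.

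Take $\psi(t)=\log(1+e^t)$ and $d=1$, and let $K$ be a sufficiently large absolute constant. Let $\mathcal P$ consist of the laws with $y\in\{0,1\}$ that satisfy Assumptions 3.2 and 3.5 and

$$\sigma_s(\beta_0)\le K\delta^2/\sqrt{r_2}.$$

The last condition implies Assumption 3.4 when $\delta\to0$. Let $\mathcal P_0$ be the subclass in which $\beta_0$ is exactly $s$-sparse.

**Theorem 4.2.** *Suppose that Assumption 3.3 holds, $s\ge4$, $r_1\le r_2=o(p)$ and $\log n=o(r_2)$. There is an absolute constant $c>0$ such that the following holds for all large $n$. For every $(r_1,r_2)$-procedure $\hat\theta$, there are a law in $\mathcal P$ and a storage order for which*

$$\Pr\Big\{|\hat\theta-\theta_0|\ge c\Big(n^{-1/2}+\frac{s}{r_1\sqrt{r_2}}\Big)\Big\}\ge c.$$

*The same holds for $\mathcal P_0$, with $s/(r_1\sqrt{r_2})$ replaced by $\min\{s/(r_1\sqrt{r_2}),\,n^{-1/3}r_2^{-1/6}\}$.*

**Remark 4.3.** Theorems 3.6 and 4.2 determine the minimax rate over $\mathcal P$ up to a factor $\log p$. Moreover, $n^{-1/3}r_2^{-1/6}\gg n^{-1/2}$. Uniform root-$n$ consistency over all storage orders therefore requires $r_1\sqrt{r_2}\gtrsim s\sqrt n$, even on $\mathcal P_0$.

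**Remark 4.4.** In the proof, the first part of the file encodes a matrix $A$ and the second part encodes a sparse vector $\nu$. The parameter $\theta_0$ is nearly proportional to $\nu^{\mathrm T}A\nu$. This is related to lower bounds for sketching quadratic forms [2]. Here the pilot also reveals some information about $\nu$ before the scan, which we control by a second-moment calculation of the kind in [9].

## 5 Conclusions

A scan that records gradients and Hessian–vector products allows the decorrelated score to be evaluated at estimates obtained after the scan. The pilot bias $s\log p/r_1$ is then multiplied by the subsampling error $r_2^{-1/2}$. Under our assumptions, the subsample size sufficient for efficiency falls from $n^{1/2}$ to $n^{1/3}$, up to factors in $s$ and $\log p$.

Several questions remain. The upper and lower bounds differ by $\log p$. The lower bound does not cover the smaller classes with a correctly specified model or an exactly sparse $W_0$, nor files known to be in random order. Finally, the tuning parameters use an upper bound on the sparsity, and we have not studied their data-driven choice or the numerical performance of the method.

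## Appendix A

The positive constants $c$ and $C$ do not depend on $n$ and may differ between occurrences. "With high probability" means with probability tending to one. Assumptions 3.1 and 3.2 are in force in Lemmas A.1–A.3. These lemmas hold along arbitrary sequences of inputs, so they can be applied conditionally on earlier groups of rows.

Let $\bar X$ be the mean of $N$ i.i.d. variables with $\|X\|_{[a]}\le b$, where $a\in\{1,3/2\}$. Bernstein's inequality and [12, Theorem 3.1] give

$$\Pr\{|\bar X-\mathrm EX|>Cb(\sqrt{t/N}+t^a/N)\}\le2e^{-t}.$$

Consequently, for $p$-vectors whose coordinates satisfy this norm bound,

$$\|\bar X-\mathrm EX\|_\infty\le Cb\sqrt{\log p/N}\tag{A.1}$$

with high probability, provided that $(\log p)^{2a-1}\le N$. For $a=1$, the usual exponential moment proof also applies to martingale differences with conditional norms at most $b$. Products are handled by $\|XY\|_{[a+a']}\le2^{a+a'}\|X\|_{[a]}\|Y\|_{[a']}$.

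The first two lemmas follow the restricted strong convexity argument of [13]. Fix a vector $\bar\beta$ with $\|\bar\beta\|\le K+1$ and an i.i.d. sample of size $N$. Let $D(v)$ denote either

$$\mathbb P_N\{\psi((\bar\beta+v)^{\mathrm T}x)-\psi(\bar\beta^{\mathrm T}x)-\dot\psi(\bar\beta^{\mathrm T}x)v^{\mathrm T}x\}\quad\text{or}\quad\tfrac12\mathbb P_N\{\ddot\psi(\bar\beta^{\mathrm T}x)(v^{\mathrm T}x)^2\}.$$

**Lemma A.1.** *We have $cI\preceq H(\bar\beta)\preceq CI$, and $\|H(\beta)-H(\beta')\|\le C\|\beta-\beta'\|$ for all $\beta,\beta'$. If $s\log p=o(N)$ and $L$ is fixed, then with high probability*

$$D(tv)\ge ct^2\quad\text{whenever }0\le t\le1,\ \|v\|=1,\ \|v\|_1\le L\sqrt s.$$

*If $p=o(N)$, this holds without the restriction on $\|v\|_1$.*

*Proof.* The upper bound and the Lipschitz bound follow from Assumption 3.1 and Hölder's inequality. For a unit vector $v$, put

$$\chi_v=\min\{(v^{\mathrm T}x)^2,T^2\}\,1(|\bar\beta^{\mathrm T}x|\le T).$$

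By the sub-Gaussian tails, a large constant $T$ gives $P\chi_v\ge1/(2K)$ for all such $v$. Let $c_T=\min_{|t|\le2T}\ddot\psi(t)>0$. Then

$$v^{\mathrm T}H(\bar\beta)v\ge c_TP\chi_v,\qquad D(tv)\ge\tfrac12c_Tt^2\,\mathbb P_N\chi_v.$$

The second inequality uses the fact that the Taylor remainder of a convex function increases along rays.

The function $\chi_v$ is $2T$-Lipschitz in $v^{\mathrm T}x$ and vanishes at zero. With independent random signs $\epsilon_i$, symmetrization and contraction give

$$\mathrm E\sup_v|(\mathbb P_N-P)\chi_v|\le C\,\mathrm E\sup_v\Big|N^{-1}\sum_i\epsilon_iv^{\mathrm T}x_i\Big|.$$

The right side is at most $CL\sqrt{s\log p/N}$ on the restricted set, and at most $C\sqrt{p/N}$ on the whole sphere. Markov's inequality completes the proof. □

**Lemma A.2.** *Let $F$ be convex and differentiable, and let $b^\circ$ be $s$-sparse, with*

$$F(b^\circ+v)-F(b^\circ)-\nabla F(b^\circ)^{\mathrm T}v=D(v).$$

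*Suppose that $s\log p=o(N)$ and $\sqrt s\lambda\to0$. Suppose also that, with high probability, $\nabla F(b^\circ)=E_1+E_2$ with $\|E_1\|_\infty\le\lambda/2$ and $\|E_2\|\le C_0\sqrt s\lambda$. Then, with high probability, $F+\lambda\|\cdot\|_1$ has a minimizer, and every minimizer $\hat b$ satisfies*

$$\|\hat b-b^\circ\|\le C\sqrt s\lambda,\qquad\|\hat b-b^\circ\|_1\le Cs\lambda.$$

*Proof.* Put $L=C_0+2$. Since $\|b^\circ+v\|_1-\|b^\circ\|_1\ge\|v\|_1-2\sqrt s\|v\|$, moving from $b^\circ$ to $b^\circ+v$ increases the penalized objective by at least

$$D(v)+\tfrac12\lambda\|v\|_1-L\sqrt s\lambda\|v\|.$$

Take $t=2L\sqrt s\lambda/c$, with $c$ from Lemma A.1. Consider the boundary of the compact convex set $\{v:\|v\|\le t,\ \|v\|_1\le3L\sqrt s\,t\}$. If the second constraint is active, the increase is positive because $D\ge0$. If the first is active, it is positive because $D(v)\ge ct^2$. By convexity, minimizers exist and all correspond to points of this set. □

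**Lemma A.3.** *In (2.4), let $\tilde\beta$ and $\xi$ be fixed, with $\|\tilde\beta\|\le K+1$, and write $Q=H(\tilde\beta)$. Suppose that $\log p=o(m)$ and*

$$\xi=-Qv^*+e,\qquad\|v^*\|\le C_0\rho,\qquad\|e\|_\infty\le C_0\mu,\qquad\rho\sqrt{\log p/m}\le\mu\le C_0\rho.$$

*Then $\|\bar v\|=O_P(\rho)$ and $\|Q(\bar v-v^*)\|_\infty=O_P(\mu)$.*

*Proof.* Define

$$\Phi(S)=\frac1\tau\log\Big\{\frac1p\sum_j\cosh(\tau S_j)\Big\},\qquad U_t=\frac{(v_{t+1}-v^*)^{\mathrm T}Q(v_{t+1}-v^*)}{2\eta}+\Phi(S_t).$$

Both terms of $U_t$ are nonnegative, and $U_0\le Cm\mu$. We also have

$$\|b_t\|_1\le1,\qquad\|S\|_\infty\le\Phi(S)+\log(2p)/\tau\le\Phi(S)+2m\mu.$$

Let $\mathrm E_t$ denote expectation given $x_1,\dots,x_{t-1}$. The increment $Y_t=S_t-S_{t-1}$ satisfies $\mathrm E_tY_t=Q(v_t-v^*)+e$. Its coordinates have conditional sub-exponential norms at most $C(\rho+\|v_t-v^*\|)$.

Fix $R\ge1$. On the event $U_{t-1}\le Rm\mu$, we have $\|v_t-v^*\|\le C\sqrt R\rho$. Since $\tau\rho\to0$, on this event and for large $n$,

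$$\mathrm E_t\exp(\pm\tau Y_{tj})\le1\pm\tau\mathrm E_tY_{tj}+C\tau^2(\rho^2+\|v_t-v^*\|^2),$$

where $C$ does not depend on $R$. The quantity $\exp[\tau\{\Phi(S_t)-\Phi(S_{t-1})\}]$ is the average of the $2p$ numbers $\exp(\pm\tau Y_{tj})$, with weights proportional to $\exp(\pm\tau S_{t-1,j})$. Using $\log y\le y-1$, we obtain

$$\mathrm E_t\Phi(S_t)-\Phi(S_{t-1})\le b_t^{\mathrm T}\{Q(v_t-v^*)+e\}+C\tau(\rho^2+\|v_t-v^*\|^2).$$

The quadratic term of the potential changes by $-b_t^{\mathrm T}Q(v_t-v^*)+\eta b_t^{\mathrm T}Qb_t/2$, so the two cross terms cancel. The tuning parameters satisfy $\eta\le\mu$, $\tau\rho^2\le\mu$ and $\tau\eta\le1/m$. Therefore

$$\mathrm E_t(U_t+m\mu)\le(1+C/m)(U_{t-1}+m\mu).$$

Thus $(1+C/m)^{-t}(U_t+m\mu)$, stopped when $U_t$ first exceeds $Rm\mu$, is a nonnegative supermartingale. The maximal inequality gives $\Pr(\max_{t\le m}U_t>Rm\mu)\le C/R$ for large $n$. It follows that $\max_t\|v_t\|=O_P(\rho)$ and $\|S_m\|_\infty=O_P(m\mu)$.

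Finally,

$$Q(\bar v-v^*)=\frac{S_m}m-e-\frac1m\sum_{t=1}^m(Y_t-\mathrm E_tY_t).$$

Insert the predictable indicators $1(\|v_t\|\le R\rho)$ in the sum, apply the martingale form of (A.1), and let $R$ increase. The last term is then $O_P(\rho\sqrt{\log p/m})=O_P(\mu)$ in the maximum norm. □

*Proof of Theorem 3.6.* Let $\beta^\circ$ and $w_k^\circ$ be best $s$-sparse approximations of $\beta_0$ and $w_k$.

(i) *The pilot.* The gradient of the first pilot loss at $\beta^\circ$ is $(\mathbb P_{\mathcal A_1}-P)g(\beta^\circ)+Pg(\beta^\circ)$. By (A.1), the first term has maximum norm at most $\lambda_1/2$ with high probability. The second has Euclidean norm at most $C\sigma_s(\beta_0)\le C\delta$. Lemma A.2 gives $\|\hat\beta-\beta_0\|\le C\delta$ with high probability.

For the sparse version, condition on $\mathcal A_1$. The gradient of the second pilot loss at $w_k^\circ$ is

$$(\mathbb P_{\mathcal A_2}-P)\{\ddot\psi(\hat\beta^{\mathrm T}x)xx^{\mathrm T}w_k^\circ\}+\{H(\hat\beta)w_k^\circ-e_k\}.$$

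The first term is again bounded by (A.1). The second has norm at most $C\delta$, by Lemma A.1 and Assumption 3.5. Lemma A.2 gives $\|\hat w_k-w_k\|\le C\delta$. In the dense version, $\|\hat w_k-w_k\|=\|w_k\|\le C$. In both cases, with high probability,

$$\|\hat\beta-\beta_0\|\le C\delta,\qquad\|\hat w_k-w_k\|\le C\rho.\tag{A.2}$$

(ii) *The refined coefficients.* Condition on the pilot. The gradient of the smooth part of (2.5) at $\beta^\circ$ is

$$(\mathbb P_{\mathcal B_1}-P)\{g(\beta^\circ)-g(\hat\beta)\}+(\mathbb P_{\mathcal D_1}-P)g(\hat\beta)+Pg(\beta^\circ).$$

The coordinates of $g(\beta^\circ)-g(\hat\beta)$ have sub-exponential norms at most $C\delta$. By (A.1), the first two terms together have maximum norm at most $\lambda_2/2$ with high probability. The third has norm at most $C\sigma_s(\beta_0)\le C\lambda_2$. Also $\sqrt s\lambda_2\le C\delta$, because $n_1\ge r_1$ and $s\log p=o(m)$. Lemma A.2 gives, with high probability,

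$$\|\tilde\beta-\beta^\circ\|_1\le Cs\lambda_2,\qquad\|\tilde\beta-\beta_0\|\le C\sqrt s\lambda_2,\qquad\|\Delta\|\le C\delta.\tag{A.3}$$

(iii) *The refined directions.* Put $Q=H(\tilde\beta)$ and $v^*=Q^{-1}e_k-\hat w_k$. By (A.2), (A.3) and Lemma A.1, $\|v^*\|\le C\rho$. From (2.6), $\xi_k=-Qv^*+e$, where

$$e=\{h_{1k}-H(\hat\beta)\hat w_k\}+(\mathbb P_{\mathcal B_2}-P)[\{\ddot\psi(\tilde\beta^{\mathrm T}x)-\ddot\psi(\hat\beta^{\mathrm T}x)\}(\hat w_k^{\mathrm T}x)x].$$

Given the pilot, (A.1) bounds the maximum norm of the first term by $C\sqrt{\log p/n_1}$. Given also $\mathcal B_1$ and $\mathcal D_1$, the coordinates in square brackets have $\|\cdot\|_{[3/2]}$-norms at most $C\delta$. Since $(\log p)^2=o(m)$, (A.1) bounds the second term by $C\delta\sqrt{\log p/m}$. Hence $\|e\|_\infty\le C\mu$ with high probability. Lemma A.3, applied to $\mathcal B_3$, yields

$$\|\tilde w_k-\hat w_k\|+\|Q\tilde w_k-e_k\|=O_P(\rho),\qquad\|Q\tilde w_k-e_k\|_\infty=O_P(\mu).\tag{A.4}$$

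(iv) *The estimator.* By (2.3) and (2.7),

$$\breve\theta-\theta_0=T_n+R_n,\qquad T_n=-(\mathbb P_{\mathcal D_2}-P)\varphi-(\mathbb P_{\mathcal B_4}-P)f,\tag{A.5}$$

where $R_{nk}=e_k^{\mathrm T}(\tilde\beta-\beta_0)-\tilde w_k^{\mathrm T}Pg(\tilde\beta)$. The Lipschitz bound on $H$ justifies (2.2). Write $\tilde\beta-\beta_0=(\tilde\beta-\beta^\circ)+(\beta^\circ-\beta_0)$ there. Then (A.3), (A.4) and $\lambda_2\le C\mu$ give

$$R_n=O_P\{s\lambda_2\mu+\rho\sigma_s(\beta_0)\}.$$

Since $\delta\le\rho\le1$ and $n_1\ge\kappa n$,

$$s\lambda_2\mu\le Cs\log p\Big(\frac{\delta\rho}{r_2}+\frac1{\sqrt{r_2n_1}}+\frac1{n_1}\Big)\le C\Big(\kappa a_n+\sqrt{\frac\kappa n}+\frac{\sqrt{r_2}}n\Big).$$

Assumptions 3.3 and 3.4 therefore imply

$$R_n=o_P(n^{-1/2}+a_n).\tag{A.6}$$

Taylor's theorem gives

$$|f_k|\le K|\Delta^{\mathrm T}x|\,|(\tilde w_k-\hat w_k)^{\mathrm T}x|+\tfrac12K(\Delta^{\mathrm T}x)^2|\hat w_k^{\mathrm T}x|.$$

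By this bound, the definition of $\varphi_k$ and (A.2)–(A.4),

$$\|f_k\|_{L^4(P)}=O_P(\delta\rho),\qquad\|\varphi_k+\varepsilon\tilde w_k^{\mathrm T}x\|_{L^4(P)}=O_P(\delta),\qquad\|\varphi_k\|_{L^4(P)}=O_P(1).\tag{A.7}$$

Let $\mathcal G$ be generated by all groups except $\mathcal B_4$ and $\mathcal D_2$. Given $\mathcal G$, the vector $T_n$ is a sum of independent centered terms, with covariance

$$V=n_2^{-1}\operatorname{cov}_P(\varphi)+m^{-1}\operatorname{cov}_P(f).$$

Since $n_2/n\to1$, (A.7) gives $\|V\|=O_P(n^{-1}+a_n^2)$. Chebyshev's inequality and (A.6) complete the proof. □

*Proof of Theorem 3.7.* Put $t_n=n^{-1/2}+a_n$. For a unit vector $b\in\mathbb R^d$, (A.4) and $\mu\to0$ show that the first $d$ coordinates of $Q\sum_kb_k\tilde w_k$ equal $b+o_P(1)$, uniformly in $b$. Hence $\|\sum_kb_k\tilde w_k\|\ge c$ for all such $b$ with high probability. Assumption 3.2 and (A.7) then give $V\succeq cI/n$ with high probability. The fourth-moment bounds in (A.7) also give

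$$\|\breve V-V\|=O_P(m^{-1/2}t_n^2).\tag{A.8}$$

Given $\mathcal G$, the third absolute moments of the summands of $T_n$ add up to

$$O_P\{n^{-2}+m^{-2}(\delta\rho)^3\}=o_P(t_n^3).\tag{A.9}$$

(i) Let $\varsigma^2=V_{kk}+a_n^2$, so that $\varsigma\ge ct_n$ with high probability. Let $Z$ be an independent standard normal variable. For any smooth compactly supported $\chi$, Lindeberg's replacement argument and (A.9) give

$$\mathrm E\{\chi(T_{nk}/\varsigma)\mid\mathcal G\}-\mathrm E\{\chi(V_{kk}^{1/2}Z/\varsigma)\mid\mathcal G\}=o_P(1).$$

Choose $0\le\chi\le1$, equal to one for $|t|\le z_{\alpha/2}-2\epsilon$ and to zero for $|t|\ge z_{\alpha/2}-\epsilon$. Since $V_{kk}\le\varsigma^2$, the second expectation is at least $\Pr(|Z|\le z_{\alpha/2}-2\epsilon)$. By (A.6) and (A.8), $R_{nk}/\varsigma\to0$ and $(\breve V_{kk}+a_n^2)/\varsigma^2\to1$ in probability. Letting $\epsilon\downarrow0$ proves the coverage statement. The length bound follows from (A.8) and $\|V\|=O_P(t_n^2)$.

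(ii) Now $t_n=O(n^{-1/2})$. By (A.9), Lyapunov's condition holds conditionally for $V^{-1/2}T_n$. The claim follows from (A.6), (A.8) and Slutsky's theorem.

(iii) Here $\|\tilde w_k-w_k\|=O_P(\delta)$, so $\|\varphi_k+\varepsilon w_k^{\mathrm T}x\|_{L^2(P)}=o_P(1)$. Since $a_n=o(n^{-1/2})$, (A.5)–(A.7) give

$$\breve\theta_k-\theta_{0k}=\mathbb P_{\mathcal D_2}(\varepsilon w_k^{\mathrm T}x)+o_P(n^{-1/2}).$$

The difference between this average and the full data average is centered, with variance $O(1/n_2-1/n)=o(1/n)$. Identity (2.1) now gives (3.1). □

*Proof of Corollary 3.8.* Write $\mathbb P_n$ for the full data average and $v=\beta_{\mathrm F}-\beta_0$. We have $\|\mathbb P_ng(\beta_0)\|=O_P(\sqrt{p/n})$. The last assertion of Lemma A.1 and convexity show that $\beta_{\mathrm F}$ exists with high probability and that $\|v\|=O_P(\sqrt{p/n})$. Expanding $w_k^{\mathrm T}\mathbb P_ng(\beta_{\mathrm F})=0$ gives

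$$e_k^{\mathrm T}v=\mathbb P_n(\varepsilon w_k^{\mathrm T}x)-v^{\mathrm T}(\mathbb P_n-P)\{\ddot\psi(\beta_0^{\mathrm T}x)xx^{\mathrm T}w_k\}+O[\mathbb P_n\{|w_k^{\mathrm T}x|(v^{\mathrm T}x)^2\}].$$

The second term is $O_P(p/n)$. The matrix $\mathbb P_n(|w_k^{\mathrm T}x|xx^{\mathrm T})$ has a mean of bounded spectral norm, and deviates from it by $O_P(p/\sqrt n)$ in Frobenius norm. The last term is therefore also $O_P(p/n)$.

Thus $\theta_{\mathrm F}$ has the expansion (3.1), and the unconditional claims follow from Theorems 3.6 and 3.7. Since $\sqrt{r_2}(n^{-1/2}+a_n)\to0$, Markov's inequality gives the conditional claim. □

*Proof of Theorem 4.2.* Write $x=(z,1,\zeta^{\mathrm T})^{\mathrm T}$. Let $Q_0$ be the covariate law under which $z$ is a uniform random sign and $\zeta\sim N(0,I_{p-2})$ is independent of $z$. Put $\alpha_0=-\log3$, so that

$$\dot\psi(\alpha_0)=1/4,\qquad\ddot\psi(\alpha_0)=3/16,\qquad\dddot\psi(\alpha_0)=3/32.$$

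The two logistic models with covariate law $Q_0$ and coefficients $(0,\alpha_0,0)$ and $(n^{-1/2},\alpha_0,0)$ belong to $\mathcal P_0$. The Kullback–Leibler divergence between their $n$-samples is at most $1/8$, so the two-point bound gives the term $n^{-1/2}$. It suffices to prove the bound with the other term alone.

(i) *A family of laws.* For $b=(b_1,b_2,b_3^{\mathrm T})^{\mathrm T}\in\mathbb R^p$, define

$$\ell_b(x)=b_1z+b_2+\sqrt{\pi/2}\,\|b_3\|\operatorname{sign}(b_3^{\mathrm T}\zeta).$$

Then $Q_0(\ell_bx)=b$ and $|\ell_b|\le2\|b\|$.

Let $k=\lfloor(s-2)/2\rfloor$, so that $k\ge s/6$. Let $\nu\in\mathbb R^{p-2}$ be a $2k$-sparse unit vector, and let $A$ be symmetric with $\|A\|\le1/2$. Take $t>0$ with $t^2\le c_1s/r_1$, where $c_1$ is a small constant. Then $t\le\delta\to0$. Put

$$q=\nu^{\mathrm T}A\nu,\qquad\beta_*=(0,\alpha_0,t\nu^{\mathrm T})^{\mathrm T},\qquad b=2Q_0[\{\dot\psi(\beta_*^{\mathrm T}x)-1/4\}x].$$

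By rotational symmetry, $b=(0,b_2,\bar b\nu^{\mathrm T})^{\mathrm T}$, where $b_2$ and $\bar b$ depend only on $t$ and are $O(t)$. Let $P$ be the equal mixture of two types of rows.

- Type I: $z$ is a uniform sign, $\zeta\mid z\sim N(0,I+zA)$, and $y\sim\text{Bernoulli}(1/4)$ is independent of $x$.
- Type II: $x\sim Q_0$ and $\Pr(y=1\mid x)=1/4+\ell_b(x)$.

Store all type I rows first, preserving the original order within each type.

Let $F_j(v)=\mathrm E\psi^{(j)}(\alpha_0+\sqrt vZ)$, where $Z\sim N(0,1)$. Then $F_j'=F_{j+2}/2$, and these derivatives are bounded. By the choice of $b$ and Gaussian integration by parts, the three blocks of $Pg(\beta_*)$ are

$$\frac14\sum_{z=\pm1}zF_1(t^2+zt^2q),\qquad\frac14\sum_{z=\pm1}\{F_1(t^2+zt^2q)-F_1(t^2)\},$$

$$\frac t4\sum_{z=\pm1}\{F_2(t^2+zt^2q)-F_2(t^2)\}(\nu+zA\nu).$$

Therefore $Pg(\beta_*)=(3/128)t^2q\,e_1+O(t^3|q|)$ in Euclidean norm.

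The vector $x$ is sub-Gaussian with an absolute constant, and $Pxx^{\mathrm T}=I$. Hence $H(\beta)=(3/16)I+O(t)$ whenever $\|\beta-\beta_*\|\le t$. Define the $s$-sparse vector $\beta_1=\beta_*-(t^2q/8)e_1$. Taylor expansion and local strong convexity give

$$\|Pg(\beta_1)\|+\|\beta_0-\beta_1\|\le Ct^3|q|,\qquad\|w_1-(16/3)e_1\|\le Ct.\tag{A.10}$$

Also, $\Pr(y=1\mid x)\in[1/8,3/8]$ for large $n$, so Assumption 3.2 holds. Thus $P\in\mathcal P$ for large $n$ whenever $|q|\le C/\sqrt{r_2}$.

Define $P'$ by adding $\ell_{b'}(x)$, with $b'=2Pg(\beta_1)$, to the type II success probability. Then $P'g(\beta_1)=0$ and the covariate law is unchanged, so $P'\in\mathcal P_0$. The Kullback–Leibler divergence between the $n$-samples from $P$ and $P'$, including their types, is at most

$$Cnt^6q^2.\tag{A.11}$$

(ii) *The prior.* Let $M$ be a multiple of $k$ in $[C_1r_2,2C_1r_2]$, where $C_1$ is a large constant. For large $n$, we have $k^2\le M=o(p)$. Among the coordinates of $\zeta$, form $B=\lfloor(p-2)/(2M)\rfloor$ disjoint blocks, each with two halves of size $M$. Then $N=BM^2\ge pM/4$.

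Let $\omega\in\{-1,1\}^N$ be uniform, and arrange its entries as $M\times M$ matrices $\Omega_1,\dots,\Omega_B$. The matrix $A$ is zero outside its diagonal blocks, and its $l$-th block is

$$\frac{1(\|\Omega_l\|\le C_2\sqrt M/2)}{C_2\sqrt M}\begin{pmatrix}0&\Omega_l\\\Omega_l^{\mathrm T}&0\end{pmatrix}.$$

For a large absolute constant $C_2$, each indicator vanishes with probability at most $2e^{-M}$; see [19, Theorem 4.4.5].

Independently of $\omega$, choose a block $l$ uniformly. Divide each of its halves into $k$ fixed groups of equal size. In each group, independently choose a uniform coordinate and give it the value $\pm k^{-1/2}$ with a uniform sign. This produces unit vectors $\nu_1,\nu_2\in\mathbb R^M$. Let $\nu$ equal $(\nu_1,\nu_2)/\sqrt2$ on block $l$ and zero elsewhere. Set

$$X=\nu_1^{\mathrm T}\Omega_l\nu_2=\omega^{\mathrm T}\phi_\nu,\qquad\phi_\nu=e_l\otimes\nu_1\otimes\nu_2.$$

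Then $\|\phi_\nu\|=1$, $\mathrm EX^2=1$ and $\mathrm EX^4\le3$. Outside an event of probability $o(1)$, we have $q=X/(C_2\sqrt M)$.

Let $U$ consist of the number of type I rows, the procedure's random numbers (including the pilot positions), and the type II pilot rows. Let $O$ consist of the type I pilot rows and the memory after the last type I row. The vector $\omega$ is independent of $U$. Given $U$, the pair $(\omega,O)$ is independent of $\nu$ and all type II rows. The output is a function of $U$, $O$ and the type II rows.

Put

$$\bar\omega=\mathrm E(\omega\mid U,O),\qquad\Sigma=\mathrm E(\bar\omega\bar\omega^{\mathrm T}\mid U),\qquad\Gamma=\mathrm E(\phi_\nu\phi_\nu^{\mathrm T}\mid U).$$

The conditional mean of $X$ given $U$, $O$, $\nu$ and the type II rows is $\bar\omega^{\mathrm T}\phi_\nu$. Hence every function $\hat X$ of the output satisfies

$$\mathrm E(X-\hat X)^2\ge1-\mathrm E(\bar\omega^{\mathrm T}\phi_\nu)^2=1-\mathrm E\operatorname{tr}(\Sigma\Gamma).\tag{A.12}$$

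We bound the Frobenius norms of $\Sigma$ and $\Gamma$ in turn.

(iii) *Information retained about $A$.* Condition on $U$. The stored bit string and the set of retained positions take at most $L=2^{r_2p}(n+1)^{r_2}$ values. Since $I/2\preceq I+zA\preceq3I/2$, a type I row has density at most $3^{p/2}$ relative to the law in which $N(0,I+zA)$ is replaced by $N(0,3I/2)$.

Define a reference law for $O$ by choosing one of the $L$ values uniformly and drawing the distinct rows it contains independently from this dominating law. For each fixed discrete value, the true joint subdensity of these rows is at most their unrestricted product density. Thus, for every $\omega$, the density of $O$ relative to the reference law is at most $L\,3^{(r_1+r_2)p/2}$.

Mutual information is at most the average divergence from any reference law. Since $r_1\le r_2$ and $\log(n+1)\le p$ for large $n$, the mutual information between $\omega$ and $O$ is at most $3r_2p$ for each value of $U$. The signs $\omega_j$ are independent, so this information is at least the sum of the informations about the individual signs. By Pinsker's inequality, that sum is at least $\operatorname{tr}(\Sigma)/2$. Jensen's inequality gives $\Sigma\preceq I$, and therefore

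$$\|\Sigma\|_F^2\le\operatorname{tr}\Sigma\le6r_2p.\tag{A.13}$$

(iv) *Information in the pilot about $\nu$.* Condition on the number of type I rows and on the procedure's random numbers. There are then $r'\le r_1$ type II pilot rows. Let $\Lambda_\nu$ be their likelihood ratio against the law in which $x\sim Q_0$ and $y$ is an independent Bernoulli variable with mean $\pi_0=1/4+b_2$. Write $\mathrm E_0$ for expectation under this law. The Gaussian sign correlation formula gives, for $c_1$ small enough,

$$\mathrm E_0\Lambda_\nu\Lambda_{\nu'}=\Big\{1+\frac{\bar b^2\arcsin(\nu^{\mathrm T}\nu')}{\pi_0(1-\pi_0)}\Big\}^{r'}\le\exp(Cr_1t^2|\nu^{\mathrm T}\nu'|)\le\exp(2k|\nu^{\mathrm T}\nu'|).$$

Let $\nu$ and $\nu'$ be independent draws from the prior. Bayes' formula and the Cauchy–Schwarz inequality yield

$$(\mathrm E\|\Gamma\|_F)^2=\{\mathrm E_0\|\mathrm E_\nu\Lambda_\nu\phi_\nu\phi_\nu^{\mathrm T}\|_F\}^2\le\mathrm E_{\nu,\nu'}\{(\phi_\nu^{\mathrm T}\phi_{\nu'})^2e^{2k|\nu^{\mathrm T}\nu'|}\}.$$

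The integrand vanishes unless the two blocks coincide, which has probability $1/B$. In that case,

$$\phi_\nu^{\mathrm T}\phi_{\nu'}=Y_1Y_2/k^2,\qquad2k\,\nu^{\mathrm T}\nu'=Y_1+Y_2,$$

where $Y_1$ and $Y_2$ are independent. Each is a sum of $k$ independent variables that equal $1$ or $-1$ with probability $k/(2M)$ each, and zero otherwise. From $y^2e^{|y|}\le2\{\cosh(2y)-1\}$ and $k^2\le M$,

$$\mathrm EY_1^2e^{|Y_1|}\le2\{(1+3k/M)^k-1\}\le Ck^2/M.$$

Consequently, $(\mathrm E\|\Gamma\|_F)^2\le C/(BM^2)=C/N$.

(v) *Conclusion.* By this bound and (A.13),

$$\mathrm E\operatorname{tr}(\Sigma\Gamma)\le C\sqrt{r_2p/N}\le C/\sqrt{C_1}.$$

Choose $C_1$ so that the right side is at most $1/2$. Then (A.12) gives a mean squared error of at least $1/2$ for every function of the output.

Take $\hat X=-8C_2\sqrt M\,\hat\theta/t^2$, and apply this result to its projection onto $[-10,10]$. We obtain

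$$\tfrac12\le\tfrac14+400\Pr(|X-\hat X|\ge\tfrac12,\ |X|\le10)+4\mathrm E\{X^21(|X|>10)\}.$$

The last term is at most $0.12$, so the probability is at least $3\times10^{-4}$. For large $n$, there is therefore a fixed pair $(\omega,\nu)$ with $|X|\le10$ and $q=X/(C_2\sqrt M)$ under which

$$\Pr(|X-\hat X|\ge1/2)\ge2\times10^{-4}.\tag{A.14}$$

The corresponding law $P$ belongs to $\mathcal P$. By (A.10), its parameter is $\theta_0=-t^2\{X+O(t)\}/(8C_2\sqrt M)$. On the event in (A.14), we thus have $|\hat\theta-\theta_0|\ge ct^2/\sqrt{r_2}$. Taking $t^2=c_1s/r_1$ proves the first assertion.

For the second assertion, take $t^2=c_1\min\{s/r_1,(r_2/n)^{1/3}\}$. If $c_1$ is small enough, (A.11) and Pinsker's inequality bound the total variation distance between the stored samples from $P$ and $P'$ by $10^{-4}$. The event in (A.14) then has probability at least $10^{-4}$ under $P'\in\mathcal P_0$. The parameter under $P'$ is exactly $-t^2X/(8C_2\sqrt M)$, so on this event the error is again at least $ct^2/\sqrt{r_2}$. □
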